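\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Uniform weights minimize repetition in one generation\\ of a Sequential Monte Carlo sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n\le S+1$ children choose independently among $S$ parents. We show that uniform weights can be coupled with any other weights so that siblings under the first are always siblings under the second. This gives the best possible lower bound on every monotone measure of repetition in one round of multinomial resampling. The largest $n$ for which such a coupling always exists is $S+(1+o(1))\log S/\log\log S$, and we determine it up to an additive constant. Over several generations with weights fixed in advance, the comparison survives for convex statistics, but the coupling can already fail at two generations.
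\end{abstract}

\noindent\emph{Keywords:} Sequential Monte Carlo, resampling, random partitions, birthday problem, redistricting.

\section{Introduction}

This note concerns the resampling step in the Sequential Monte Carlo (SMC) redistricting sampler of \citet{MI}. The sampler builds $S$ plans with $k$ districts, one district at a time. Each member of a new generation picks a parent from the previous generation according to a set of weights, inherits its districts, and draws one more. Plans with a common ancestor therefore repeat one another.

\citet{CDD} record these choices in a \emph{descendancy diagram} $D$. It has levels $1,\dots,k-1$ of $S$ nodes each, with the complete plans at level~1, and each node is joined to its parent one level up. The plans descended from a node at level $i$ form a \emph{family}, and they share $k-i$ districts. Those authors measure repetition by $G(D,j)$, the size of the largest family at level $k-j$, and by $F(D,\varphi)$, the first level at which some family has more than $\varphi S$ members. They call the ancestor of such a family a mega-ancestor. They also document disputes about repetition in court.

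Their analysis treats uniform weights as the best case. The basis for this is their Lemma~2.6: in one generation, uniform weights maximize the \emph{expected number of parents chosen}. That lemma is silent about $G$ and $F$, about the number of plans that have a near-duplicate, and about tail probabilities. Our aim is to find out how far it can be strengthened.

\subsection{Motivating questions}

Let $n$ children choose parents independently from a distribution $p$ on $[S]=\{1,\dots,S\}$, where $S\ge2$. Let $\Pi_n(p)$ be the resulting partition of $[n]$ into sets of siblings. Write $u$ for the uniform distribution, and write $\sigma\preceq\sigma'$ if every block of $\sigma$ lies inside a block of $\sigma'$. We say that uniform weights are \emph{extremal} for $(n,S)$ if, for every $p$, there is a coupling in which
\[
\Pi_n(u)\preceq \Pi_n(p)\qquad\text{with probability one.}
\]
In such a coupling, each individual repetition that occurs under $u$ also occurs under $p$.

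\begin{question}[All measures of repetition]
Are uniform weights extremal when $n=S$, as in the SMC sampler?
\end{question}

They are, and in fact for all $n\le S+1$ (Theorem~\ref{thm:main}). Conditionally on the past, this applies to each generation of the actual sampler, on any graph. Some restriction on $n$ is needed, which leads to the next question.

\begin{question}[Population growth]
What is the largest number $n^*(S)$ of children for which uniform weights are extremal?
\end{question}

The sampler turns out to operate very close to the limit. Let $d_S$ be the least integer $d$ with $d!\ge S$. Theorem~\ref{thm:threshold} shows that for $S\ge25$,
\[
S+d_S-7\ \le\ n^*(S)\ \le\ S+d_S-1.
\]
At the common sample size $S=5000$, uniform weights are extremal for $5001$ children and are not extremal for $5007$.

\begin{question}[Several generations]
Which comparisons remain valid for ancestors more remote than parents?
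\end{question}

If the weights are fixed in advance, then uniform weights minimize the expectation of every symmetric convex function of the family sizes, including $G(D,j)$ (Proposition~\ref{prop:convex}). The coupling does not extend. For large $S$ it fails at the level of grandparents, even with the weights $100:1:\dots:1$ used in the experiments of \citet{CDD} (Example~\ref{ex:two}). If weights may vary between levels, then non-uniform weights can even delay the mega-ancestor (Example~\ref{ex:mega}).

\section{Structure of a single generation}

We first reduce the comparison of $u$ and $p$ to a question about the placement of one child. We answer that question by exchanging whole sets of siblings between parents. We then measure what this argument loses when $n>S+1$.

\subsection{Setup}\label{sec:setup}

The classical birthday inequality says that uniform weights maximize the probability that no two children are siblings; see \citet{Munford}. More generally, \citet{Rinott} showed that the expectation of a Schur-convex function of multinomial counts is Schur-convex in $p$. For repeated generations, \citet{AAKR} proved a comparison of the same kind for the time until all lineages merge.

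Such results come from evening out two weights at a time, and they miss many natural statistics. The number of children who have a sibling is not Schur-convex, since it is $4$ for the counts $(2,2)$ and $3$ for $(3,1)$. Evening out two weights can also make matters worse. With $n=S=5$, the first child has no sibling with probability $0.0832$ under $(\frac45,\frac15,0,0,0)$, but with probability $0.0625$ under $(\frac12,\frac12,0,0,0)$. This example is due to Helleloid; see \citet{Fad11}.

The closest earlier work is on graph coloring. Color an $n$-vertex graph independently from $p$, and ask whether $p=u$ maximizes the probability of a proper coloring. \citet{Fad11,Fad15} proved that it does for claw-free graphs, for stars when $S\ge n$, and for graphs of maximum degree $\Delta$ when $S>4\cdot10^4\Delta^4$. \citet{Dong} proved for all graphs with $n\le S$ that $S$ equally likely colors do at least as well as $S-1$, which settled the ``shameful conjecture'' of \citet{BW}. A proper coloring stays proper when its color classes are split. Theorem~\ref{thm:main} therefore gives the comparison with every $p$, for every graph or hypergraph with $n\le S+1$, and contains this form of Dong's theorem.

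Call a real function $f$ on the partitions of $[n]$ a \emph{diversity statistic} if it never increases when two blocks are merged. By \citet{Strassen}, two distributions on a finite partially ordered set have an ordered coupling exactly when the expectations of all monotone functions are ordered. So uniform weights are extremal if and only if
\begin{equation}\label{eq:goal}
\E f(\Pi_n(u))\ \ge\ \E f(\Pi_n(p))
\end{equation}
for every $p$ and every diversity statistic $f$.

Averaging $f$ over relabelings of the children changes neither side of \eqref{eq:goal}. From now on we assume that $f$ depends only on the block sizes. We also write $f(N)$ when $N\in\mathbb{Z}_{\ge0}^S$ lists the number of children of each parent. Let $|N|$ be the sum of the coordinates, and let $\delta_i$ be the $i$th unit vector.

Suppose that some children have already been placed, with counts $Z$, and that the other $m=n-|Z|$ choose uniformly, with counts $X$. Put $H(Z)=\E f(Z+X)$. For $m\ge1$, conditioning on the choice of one child gives
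\begin{equation}\label{eq:H}
H(Z)=\frac1S\sum_{i=1}^S H(Z+\delta_i),\qquad H(Z+\delta_i)=\frac Sm\,\E[X_i\,f(Z+X)].
\end{equation}
By symmetry, $H(Z+\delta_i)$ is the same for all $i$ with $Z_i=0$. When $Z_S=0$, define the \emph{gain} from sending the next child to an unused parent by
\begin{equation}\label{eq:gain}
\Gamma(Z)=H(Z+\delta_S)-H(Z)=\frac Sm\,\E\Big[\Big(X_S-\frac mS\Big)f(Z+X)\Big].
\end{equation}

\subsection{Non-uniform weights}

The first lemma combines two standard devices: Khintchine's representation of a decreasing distribution as a mixture of uniform ones, and Lindeberg's method of replacing one variable at a time. We may assume that $p_1\ge\dots\ge p_S$.

\begin{lemma}[One child at a time]\label{lem:telescope}
There are random numbers $\kappa_1\ge\dots\ge\kappa_{n-1}\ge0$ and random count vectors $Z^t$ with $|Z^t|=t$, such that $Z^t_S=0$ whenever $\kappa_t>0$, and
\[
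\E f(\Pi_n(u))-\E f(\Pi_n(p))=\E\sum_{t:\ \kappa_t>0}\kappa_t\,\Gamma(Z^t).
\]
\end{lemma}

\begin{proof}
Set $p_{S+1}=0$. One can sample from $p$ by choosing $r$ with probability $r(p_r-p_{r+1})$ and then choosing uniformly from $[r]$. Draw $n$ independent values of $r$ and sort them as $r_1\le\dots\le r_n$. Let child $t$ choose uniformly from $[r_t]$, and let $Z^t$ count the choices of the first $t$ children. Sorting does not affect the final counts, so the left side of the claimed identity is $H(0)-\E H(Z^n)$.

Put $\kappa_t=S/r_{t+1}-1$. Condition on $r_1,\dots,r_n$ and on $Z^t=Z$, and write $r=r_{t+1}$. If $r=S$, the conditional mean of $H(Z^{t+1})$ is $H(Z)$. If $r<S$, then $Z$ vanishes outside $[r]$, and by \eqref{eq:H} the conditional mean is
\[
\frac1r\sum_{i\le r}H(Z+\delta_i)=\frac{S\,H(Z)-(S-r)H(Z+\delta_S)}{r}=H(Z)-\kappa_t\Gamma(Z).
\]
Now sum over $t=0,\dots,n-1$, noting that $\Gamma(0)=0$.
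\end{proof}

\begin{lemma}[Exchanging sets of siblings]\label{lem:swap}
Let $X$ be an exchangeable random vector in $\mathbb{Z}_{\ge0}^S$ with $|X|=m$, and put $\bar X=m/S$. Let $I$ be the set of coordinates at which $X$ is smallest, and let $\tau_j$ exchange coordinates $j$ and $S$. For every function $g$,
\begin{equation}\label{eq:swap}
\E[(X_S-\bar X)g(X)]=\sum_{j<S}\E\Big[\one\{j\in I,\ S\notin I\}\,\frac{X_S-\bar X}{|I|}\,\big(g(X)-g(\tau_jX)\big)\Big].
\end{equation}
If $m\le S$ and $g(X)=f(Z+X)$ with $Z_S=0$, this quantity is nonnegative. In particular, $\Gamma(Z)\ge0$ whenever $1\le n-|Z|\le S$.
\end{lemma}

\begin{proof}
The terms containing $g(X)$ on the right add up to $\E[\one\{S\notin I\}(X_S-\bar X)g(X)]$. In the term containing $g(\tau_jX)$, replace $X$ by $\tau_jX$, which has the same law. These terms then add up to
\[
-\E\Big[\one\{S\in I\}\,\frac{g(X)}{|I|}\sum_{j\notin I}(X_j-\bar X)\Big].
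\]
The deviations from $\bar X$ sum to zero, so when $S\in I$ the inner sum is $-|I|(X_S-\bar X)$. This proves \eqref{eq:swap}.

Now let $m\le S$, and suppose that $j\in I$ and $S\notin I$. Then $X$ is not constant, so $X_j<\bar X\le1$. Hence $X_j=0$ and $X_S\ge1\ge\bar X$. Since $Z_S=0$, passing from $Z+X$ to $Z+\tau_jX$ moves all the children of parent $S$ to parent $j$. This either merges two blocks or leaves the partition unchanged, so $g(X)\ge g(\tau_jX)$. Every term of \eqref{eq:swap} is therefore nonnegative.
\end{proof}

\begin{theorem}[Uniform weights are extremal]\label{thm:main}
If $n\le S+1$, then for every distribution $p$ on $[S]$ there is a coupling with $\Pi_n(u)\preceq\Pi_n(p)$.
\end{theorem}

\begin{proof}
Each term in Lemma~\ref{lem:telescope} has $t\ge1$, so $n-|Z^t|\le S$. By Lemma~\ref{lem:swap} each term is nonnegative, and \eqref{eq:goal} follows.
\end{proof}

\subsection{Behavior at the threshold}

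Now let $n=S+d$ with $d\ge2$. The terms of Lemma~\ref{lem:telescope} with $t\ge d$ are still nonnegative, but earlier terms can be negative. We will show that the term $t=1$, which has the largest coefficient, pays for them.

Gains and losses are both measured against the following quantity. For a count vector $N$ with $|N|=n$, let $\nu(N)$ be the number of zero coordinates. For $j<S$ put
\[
L_j(N)=\frac{f(N)-f(N-\delta_S+\delta_j)}{\nu(N)+1}\quad\text{if $N_S=1$ and $N_j\ge2$,}
\]
and $L_j(N)=0$ otherwise. Then $L_j\ge0$. Let $\beta$ be the mean of $L_j(N)$ when all $n$ children choose uniformly. It does not depend on $j$.

\begin{lemma}[The first gain]\label{lem:first}
If $d\ge2$ and $S\ge800d^5$, then $\Gamma(\delta_1)\ge\beta/(3d)\ge0$.
\end{lemma}

The proof is in Appendix~\ref{app:first}.

\begin{lemma}[Later losses]\label{lem:later}
If $S\ge800d^5+d$, $Z_S=0$, and $2\le|Z|<d$, then
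\[
\Gamma(Z)\ge-\frac{d^2\,(d+1)!}{S}\,\beta.
\]
\end{lemma}

\begin{proof}
Let $J$ be the support of $Z$, let $m=n-|Z|>S$, and write $N=Z+X$. By \eqref{eq:H},
\begin{equation}\label{eq:byparent}
\Gamma(Z)=\frac1m\sum_{j\in J}\E[(X_S-X_j)f(N)].
\end{equation}
Fix $j\in J$, and let $\E'$ denote expectation given $(X_l)_{l\in J\setminus\{j\}}$. The other $S'=S-|J|+1$ coordinates of $X$ are uniform multinomial, with some total $m'$. Each conditioned parent has at least one child, so
\begin{equation}\label{eq:smaller}
m'+Z_j\le S'+d.
\end{equation}
With the conditioned blocks held fixed, $f$ is a diversity statistic for this smaller system, in which only parent $j$ has children placed in advance. Put $\bar X=m'/S'$. Symmetry among the other $S'-1$ parents gives
\begin{equation}\label{eq:cond}
\E'[(X_S-X_j)f(N)]=S'\,\E'[(X_S-\bar X)f(N)].
\end{equation}
If $m'\le S'$, this is nonnegative by Lemma~\ref{lem:swap}. If $m'>S'$ and $Z_j=1$, it is a positive multiple of the first gain in the smaller system. That system has between $S'+2$ and $S'+d$ children, and $S'\ge800d^5$, so this gain is nonnegative by Lemma~\ref{lem:first}.

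It remains to treat $m'>S'$ and $Z_j\ge2$. Here $1<\bar X\le1+d/S'<2$. Apply \eqref{eq:swap} in the smaller system. Only the exchange with $j$ can change $f$, and its term requires $X_j$ to be the minimum, which is $0$ or $1$.

\emph{The minimum is $0$.} The exchange merges two blocks, so the term can be negative only if $X_S=1$. In that case $|I|=\nu(N)+1$, and the term is at least $-(d/S')L_j(N)$. Since $X_j=0$, we also have $\sum_{l\in J}(N_l-1)=n-m'-|J|\le d$.

\emph{The minimum is $1$.} Replace $X$ by $\tau_jX$, so that $X_S=1$ and $X_j\ge2$. The term becomes
\[
\frac{X_j-\bar X}{|I|}\big(f(Z+\tau_jX)-f(N)\big).
\]
Merging blocks $j$ and $S$ of $Z+\tau_jX$ gives $N-\delta_S+\delta_j$, and $\nu(N)=0$. So the difference in parentheses is at least $-L_j(N)$. By \eqref{eq:smaller} we have $0\le X_j-\bar X\le d$ and $|I|\ge S'-d\ge S'/2$. The term is therefore at least $-(2d/S')L_j(N)$. All coordinates of $N$ are positive, so again $\sum_{l\in J}(N_l-1)\le d$.

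The two cases are disjoint. Using \eqref{eq:cond} and removing the conditioning, we get
\[
\E[(X_S-X_j)f(N)]\ge-2d\ \E\Big[L_j(N)\,\one\Big\{\sum_{l\in J}(N_l-1)\le d\Big\}\Big].
\]
On the event in the indicator, the likelihood ratio of $N=Z+X$ relative to $n$ uniform choices is
\[
\frac{m!\,S^{|Z|}}{n!}\prod_{l\in J}\frac{N_l!}{X_l!}\ \le\ \prod_{l\in J}N_l!\ \le\ (d+1)!.
\]
Here we used $m\ge S$ and $(a+1)!\,(b+1)!\le(a+b+1)!$. So the $j$th summand of \eqref{eq:byparent} is at least $-2d\,(d+1)!\,\beta$. Only the summands with $Z_j\ge2$ can be negative, and there are at most $d/2$ of them.
\end{proof}

A coupling for $n$ children restricts to a coupling for $n-1$. Uniform weights are thus extremal exactly when $n\le n^*(S)$.

\begin{theorem}[Location of the threshold]\label{thm:threshold}
Let $S\ge25$, and let $d_S$ be the least $d$ with $d!\ge S$. Then
\[
S+d_S-7\le n^*(S)\le S+d_S-1.
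\]
In particular, $n^*(S)-S\sim\log S/\log\log S$ as $S\to\infty$.
\end{theorem}

\begin{proof}
For the lower bound take $n=S+d$ with $d=d_S-7$, so that $(d+6)!<S$. By Theorem~\ref{thm:main} we may assume $d\ge2$. Then $(d+6)!\ge3d^4(d+1)!$. Also $(d+6)!\ge800d^5+d$: this holds at $d=2$, and raising $d$ by one multiplies the left side by at least $9$ and the right side by at most $(3/2)^5$. So Lemmas~\ref{lem:first} and~\ref{lem:later} apply. Since $\kappa_t\le\kappa_1$, the sum in Lemma~\ref{lem:telescope} is at least
\[
\kappa_1\,\beta\Big(\frac1{3d}-\frac{d^3(d+1)!}{S}\Big)\ge0.
\]

For the upper bound take $n=S+d$ with $d=d_S$. Since $S\ge25$ and $S>(d-1)!$, we have $d\ge5$ and $d^2\le S$. Let $\sigma$ consist of the block $\{1,\dots,d+1\}$ and $S-1$ singletons, and let $f$ be the indicator of being $\preceq\sigma$. This is a diversity statistic. Proper refinements of $\sigma$ have more than $S$ blocks and cannot occur, so $\E f(\Pi_n(u))=S!/S^n$.

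Now take $p=(d+1,1,\dots,1)/n$. Sending the large block to the heavy parent shows that $\E f(\Pi_n(p))\ge(S-1)!\,(d+1)^{d+1}/n^n$. We have $n\log(n/S)\le d+d^2/(2S)\le d+\frac12$. The Stirling bound $m!\le e\sqrt m\,(m/e)^m$ with $m=d+1$ then gives
\[
\frac{\E f(\Pi_n(p))}{\E f(\Pi_n(u))}\ \ge\ \frac{(d+1)^{d+1}e^{-d-1/2}}{S}\ \ge\ \sqrt{\frac{d+1}{e}}\cdot\frac{d!}{S}\ >\ 1.
\]
So \eqref{eq:goal} fails. The asymptotic statement follows from $\log d!\sim d\log d$.
\end{proof}

\section{Guarantees and counterexamples for several generations}

We return to descendancy diagrams of width $S$. In this section the nodes at level $i$ choose their parents from a distribution $p^{(i)}$ that is fixed in advance, and all choices are independent. Let $x^{(\ell)}$ be the probability vector listing the share of the final plans descended from each node at level $\ell$.

Let $\mathcal C$ be the class of symmetric functions on the probability simplex that are convex along every direction $\delta_a-\delta_b$. The next proof adapts two known facts. Bernstein operators preserve convexity in these directions \citep{Sauer}, and equal weights minimize the expectation of a convex function of a weighted average of exchangeable variables \citep{MP}.

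\begin{proposition}[Convex statistics]\label{prop:convex}
For weights fixed in advance, every $\ell\ge2$ and every $\Phi\in\mathcal C$, the expectation $\E\,\Phi(x^{(\ell)})$ is minimized by taking all weights uniform. In particular, uniform weights minimize $\E\,g(G(D,j))$ for every $j$ and every increasing convex $g$.
\end{proposition}

\begin{proof}
Every function in $\mathcal C$ is minimized at $u$. Indeed, if $y_a>1/S>y_b$, move mass from $a$ to $b$ until one of the two coordinates equals $1/S$. The new point lies between $y$ and its transposition, so the function has not increased. Finitely many such steps reach $u$.

Define $(T_p\Phi)(y)=\E\,\Phi(\sum_jp_j\delta_{C_j})$, where $C_1,\dots,C_S$ are independent with law $y$. Label each node by its ancestor at level $\ell$. The labels at level $\ell-1$ are independent with law $p^{(\ell-1)}$. Given labels $C_j$ at level $i+1$, those at level $i$ are independent with law $\sum_jp^{(i)}_j\delta_{C_j}$. Hence
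\begin{equation}\label{eq:operators}
\E\,\Phi(x^{(\ell)})=\big(T_{p^{(\ell-2)}}\cdots T_{p^{(1)}}T_u\Phi\big)\big(p^{(\ell-1)}\big).
\end{equation}
For $\Phi\in\mathcal C$ and fixed $y$, the function $p\mapsto(T_p\Phi)(y)$ lies in $\mathcal C$. So $T_p\Phi\ge T_u\Phi$.

Next we check that $T_u$ preserves $\mathcal C$. Symmetry is clear. Move $y$ in the direction $\delta_a-\delta_b$, and condition on which $C_j$ lie in $\{a,b\}$ and on the values of the others. The law of this information does not change as $y$ moves. The conditional expectation has the form $\E\,\psi(\mathrm{Bin}(m,t))$, with $\psi$ convex and $t=y_a/(y_a+y_b)$. Its second derivative in $t$ is $m(m-1)$ times an expected second difference of $\psi$, so it is nonnegative.

The operators $T_p$ preserve pointwise order. We can therefore replace $p^{(1)},\dots,p^{(\ell-1)}$ by $u$ in \eqref{eq:operators}, in that order, without increasing the value. For the last assertion take $\Phi(x)=g(S\max_ax_a)$.
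\end{proof}

The following example shows that Proposition~\ref{prop:convex} cannot be upgraded to a coupling.

\begin{example}[No coupling for grandparents]\label{ex:two}
Fix $M>2$, and use the weights $M:1:\dots:1$ at every level. For large $S$, there is no coupling in which the uniform partition of the plans by grandparent always refines the weighted one.

To see this, choose $c$ with $2<c<M$, and put $m=\lceil\log_cS\rceil$ and $r=S-m$. Let $\mathcal A$ be the event that none of the last $r$ plans shares its grandparent with any other plan. This event is preserved by refinement. Let $a_b$ be the probability, under uniform weights, that $\mathcal A$ occurs and the first $m$ plans have exactly $b$ parents. In terms of Stirling numbers and falling factorials,
\[
a_b=\genfrac\{\}{0pt}{}{m}{b}\,\frac{(S)_{r+b}}{S^S}\cdot\frac{(S)_r\,m^b}{S^{r+b}},
\qquad\text{so}\qquad
\frac{a_b}{a_1}\le b^m\Big(\frac{m^2}{S}\Big)^{b-1}\le\Big(\frac{2^mm^2}{S}\Big)^{b-1}.
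\]
Since $c>2$, the uniform probability of $\mathcal A$ is $(1+o(1))a_1$.

Among the outcomes counted by $a_1$, a fraction $1/S$ send the first $m$ plans to the heavy parent. Each of these outcomes is specified by at most $2S$ choices. Switching to the non-uniform weights multiplies its probability by at least
\[
M^m\Big(\frac{S}{S+M-1}\Big)^{2S}\ge M^me^{-2M}.
\]
So the weighted probability of $\mathcal A$ is at least $a_1M^me^{-2M}/S$. Since $M>c$, this exceeds the uniform probability by a factor that tends to infinity.
\end{example}

Convexity of $g$ is also needed in the statement about $G(D,j)$. In the next example we let the diagram continue upward indefinitely, so that $F(D,\varphi)$ is finite almost surely.

\begin{example}[A delayed mega-ancestor]\label{ex:mega}
Fix $\frac12<\varphi<e^{-1/2}\approx0.607$. Let $p^{(1)}=(\frac12,\frac12,0,\dots,0)$, and let all other weights be uniform. With probability tending to one, level~2 has two families, each of size at most $\varphi S$. They merge after a geometric number of levels with mean $S$. So $\E F(D,\varphi)/S\to1$ as $S\to\infty$. With uniform weights throughout, we claim that
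\begin{equation}\label{eq:mega}
\limsup_{S\to\infty}\ \E F(D,\varphi)/S\ \le\ 2+2\log\varphi\ <\ 1.
\end{equation}
It follows that for large $S$ there is a level at which a family larger than $\varphi S$ is strictly more likely under uniform weights.

We use the following results of \citet{King1,King2} on the uniform diagram. Fix $2\le b\le m$, sample $m$ distinct plans, and let $S\to\infty$. With probability tending to one, the sample passes through a stage with exactly $b$ ancestors. That stage has expected length $(1+o(1))\,2S/(b(b-1))$, whichever partition occurs. Its block sizes, in random order, are asymptotically uniform on the compositions of $m$ into $b$ positive parts.

Fix $\varphi<\varphi'<1$, and let $q_{m,b}$ be the probability that such a composition has no part above $\varphi'm$. Suppose that no family at a given level exceeds $\varphi S$. By Chebyshev's inequality, summed over the families, the sample has a block above $\varphi'm$ with probability at most $\epsilon_m=1/(m(\varphi'-\varphi)^2)$. Summing over levels gives, for large fixed $m$,
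\[
\limsup_{S\to\infty}\frac{\E F(D,\varphi)}{S}\le\frac1{1-\epsilon_m}\sum_{b=2}^m\frac{2\,q_{m,b}}{b(b-1)}.
\]
At most one part can exceed $\varphi'm$, so $q_{m,b}\to1-b(1-\varphi')^{b-1}$ as $m\to\infty$. By dominated convergence the right side tends to $2+2\log\varphi'$. Letting $\varphi'\downarrow\varphi$ proves \eqref{eq:mega}.
\end{example}

\section{Discussion}

\subsection*{Within one generation, the uniform diagram is a true best case.}
The samplers of \citet{MI} and \citet{OIM} draw a parent and a split, and redraw both if the split is rejected. Given the past, and provided that some plan can be split, the $S$ accepted parents are independent with a common law. This law absorbs the importance weights and the geometry of the graph, so Theorem~\ref{thm:main} applies. Consider, for example, the last generation of a completed McCartan--Imai run, before the final reweighting. For every $s$, the number of plans that share their first $k-2$ districts with at least $s$ others is stochastically at least the number of children with $s$ or more siblings in $\Pi_S(u)$. No choice of weights can improve on this.

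\subsection*{Across generations, the choice of statistic matters.}
For weights fixed in advance, uniform diagrams give valid lower bounds for $\E\,G(D,j)$. They need not give lower bounds for its tail probabilities, or upper bounds for $\E F(D,\varphi)$. In the actual sampler the weights depend on the inherited districts, and Proposition~\ref{prop:convex} makes no claim about that setting.

\subsection*{Two questions remain open.}
Example~\ref{ex:mega} changes the weights at one level only. We do not know whether uniform weights stochastically minimize $G(D,j)$ among diagrams that use the same weights at every level. We also do not know the exact value of $n^*(S)$. Theorem~\ref{thm:threshold} leaves at most seven candidates for each $S\ge25$.

\appendix

\section{Lower bound for the first gain}\label{app:first}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Recall that $n=S+d$, $d\ge2$, and $S\ge800d^5$. We write $\Gamma(\delta_1)$ as a sum over ways of merging a singleton into another block. Only the merges of two singletons have negative coefficients, and we charge these to the other merges.

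\medskip\noindent\emph{A formula for the gain.}
A \emph{move} is a triple $(\sigma,v,B)$, where $\sigma$ is a partition of $[n]$ with at most $S+1$ blocks, and $\{v\}$ and $B$ are distinct blocks of $\sigma$. Let $\sigma^{v\to B}$ be the partition obtained by merging them, and put
\[
\partial(\sigma,v,B)=f(\sigma)-f(\sigma^{v\to B})\ge0.
\]
The partition and its moves have \emph{rank} $h$ if $\sigma$ has $S+1-h$ blocks. In that case
\begin{equation}\label{eq:surplus}
\sum_{B\in\sigma}(|B|-1)=d-1+h.
\end{equation}
Put
\[
\omega_h=\frac{S!}{h!\,S^n},\qquad\theta=\frac{d-1}{S},\qquad c_B=|B|-\frac{n-1}{S}=|B|-1-\theta.
\]
Summing over the moves of rank $h$, define the nonnegative quantities
\[
P_h=\omega_h\sum_{|B|\ge2}c_B\,\partial(\sigma,v,B),\qquad Q_h=\theta\,\omega_h\sum_{|B|=1}\partial(\sigma,v,B).
\]
Write $P,Q$ for their sums over $h\ge0$, and $P_+,Q_+$ for their sums over $h\ge1$.

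By \eqref{eq:H} and $H(\delta_1)=H(0)$, we have $(S-1)\Gamma(\delta_1)=H(0)-H(2\delta_1)$. Fix a child $v$ and let the others choose uniformly. Then $H(0)$ is the mean of $f$ when $v$ also chooses uniformly, and $H(2\delta_1)$ is the mean when $v$ copies a uniformly chosen other child. The child $v$ joins a block $B$ with probability $1/S$ in the first case and $|B|/(n-1)$ in the second. A given partition of the other children into $S-h$ blocks has probability $S\omega_h$. Averaging over $v$ gives
\begin{equation}\label{eq:PQ}
\Gamma(\delta_1)=\frac{S}{(S-1)\,n(n-1)}\,(P-Q).
\end{equation}

Let $K=\lfloor S/(4d^2)\rfloor\ge200d^3$. Split $Q_h=Q'_h+Q''_h$, where $Q'_h$ comes from the partitions whose blocks all have fewer than $K$ elements. We use the same notation for sums over $h$ as above.

\medskip\noindent\emph{Partitions with no large block.}
Consider a move $(\sigma,v,\{v'\})$ counted in $Q'_h$. For any block $B$ of $\sigma$ with $|B|\ge2$,
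\begin{equation}\label{eq:charge1}
\partial(\sigma,v,\{v'\})\le\partial(\sigma,v,B)+\partial(\sigma^{v\to B},v',B\cup\{v\}),
\end{equation}
because the two moves on the right lead to a partition coarser than $\sigma^{v\to\{v'\}}$. Average this inequality over $B$ with weights $c_B/C$, where $C=\sum_{|B|\ge2}c_B$. By \eqref{eq:surplus},
\[
C\ge(1-\theta)(d-1+h)\ge(1-\theta)(h+1).
\]
Then multiply by $\theta\omega_h$ and sum over the moves counted in $Q'_h$.

Let $a$ be the number of singletons of $\sigma$ other than $\{v\}$. Summing $c_B$ over all $S-h$ blocks other than $\{v\}$ gives $C-\theta a=d-1+h-\theta(S-h)\ge h$. Also $\theta a\le d-1$, so
\[
\frac{\theta a}{C}\le\frac{d-1}{d-1+h}.
\]
There are $a$ choices of $v'$. So the first terms on the right of \eqref{eq:charge1} contribute at most $\frac{d-1}{d-1+h}P_h$.

Each second term is a move $(\sigma',v',B')$ of rank $h+1$ with $|B'|\le K$. It arises from at most $K$ choices of $v\in B'$. Since $\omega_h=(h+1)\omega_{h+1}$, each choice has coefficient
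\[
\frac{\theta\,\omega_h\,c_B}{C}\le\frac{\theta}{1-\theta}\,\omega_{h+1}c_{B'}\le\frac dS\,\omega_{h+1}c_{B'}.
\]
As $dK/S\le1/(4d)$, we obtain $Q'_h\le\frac{d-1}{d-1+h}P_h+\frac1{4d}P_{h+1}$. Summing over $h$ gives
\begin{equation}\label{eq:small}
Q'\le P_0+\Big(1-\frac3{4d}\Big)P_+,\qquad Q'_+\le P_+.
\end{equation}

\medskip\noindent\emph{Partitions with a large block.}
Consider a move $(\sigma,v,\{v'\})$ counted in $Q''_h$, and fix a block $B$ of $\sigma$ with $|B|\ge K$. By \eqref{eq:surplus}, $h\ge K-d\ge d\ge2$. For $w\in B$, let $\sigma_w$ be obtained from $\sigma$ by making $w$ a singleton. Since $f(\sigma)\le f(\sigma_w)$,
\begin{equation}\label{eq:charge2}
\partial(\sigma,v,\{v'\})\le\partial(\sigma_w,v,\{v'\})+\partial\big(\sigma_w^{v\to\{v'\}},w,B\setminus\{w\}\big).
\end{equation}
Average over $w\in B$, multiply by $\theta\omega_h$, and sum over the moves counted in $Q''$. Each term on the right then has coefficient at most $\theta\omega_h/K$.

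A first term of \eqref{eq:charge2} is a move of rank $h-1\ge1$. It arises from at most $n$ choices of $w$. By \eqref{eq:surplus}, there are at most $(d-2+h)/(K-2)\le4h/K$ choices of the block $B\setminus\{w\}$. Since $h\omega_h=\omega_{h-1}$, the first terms contribute at most $(4n/K^2)Q_+$.

A second term is a move of rank $h\ge1$ with $c_{B\setminus\{w\}}\ge K/4$. It arises from at most $n$ ordered pairs $(v,v')$, because $\{v,v'\}$ must be one of its blocks. The second terms therefore contribute at most $(4n/K^2)P_+$.

Our assumption on $S$ gives $4n/K^2\le65d^4/S\le1/(9d)$. By \eqref{eq:small} we have $Q_+\le P_++Q''$. Hence $Q''\le(Q''+2P_+)/(9d)$, which gives
\begin{equation}\label{eq:large}
Q''\le\frac{P_+}{4d}.
\end{equation}

\medskip\noindent\emph{Conclusion.}
Together, \eqref{eq:small} and \eqref{eq:large} give $P-Q\ge P_+/(2d)$. Under uniform choices, a partition of rank $h\ge1$ has probability $h\omega_h$ and leaves $\nu=h-1$ parents unused. Also $c_B\ge1-\theta$ when $|B|\ge2$. Summing over the $S(S-1)$ possibilities for the parents of $v$ and $B$, we get $P_+\ge(1-\theta)S(S-1)\beta$. By \eqref{eq:PQ},
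\[
\Gamma(\delta_1)\ge\frac{(1-\theta)S^2}{n(n-1)}\cdot\frac{\beta}{2d}\ge\frac{\beta}{3d}.\qedhere
\]
\end{proof}

\end{document}
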